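# Separated Sets in Product Spaces with Arbitrary Tails: Sums Lose Only a Factor 1 − ε in Cost and a Constant Factor in Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration inequalities for general functions of independent random variables are often proved by comparison with a sum. This paper shows that a suitable sum gives nearly the right answer. Take $m$ Borel sets, each in a finite product of Polish probability spaces, and a cost that is a sum of nonnegative lower semicontinuous terms, one per coordinate. Suppose that every choice of one point from each set costs at least $t$. We prove that the sets can be replaced by superlevel sets of sums of one-variable functions, so that every such choice costs at least $(1-\varepsilon)t$ and each set keeps at least a fraction $\kappa$ of its probability. The constant $\kappa>0$ depends only on $m$ and $\varepsilon$. No moments are assumed, the sets may be arbitrarily rare, and an example shows that neither loss can be removed. We deduce inequalities for nonconvex Euclidean Lipschitz functions of bounded, weak-exponential and polynomial-moment variables, in terms of the largest variance of such a function and the size of the coordinates. We also compare arbitrary robust classifiers with additive ones when the features are independent within each class.

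**Keywords:** Concentration of measure, isoperimetry, heavy tails, optimal transport, robust classification

## 1. Introduction

Sums of independent random variables are understood in great detail, whatever their tails. The statistics met in learning theory are seldom sums, and a main task of concentration theory is to carry this knowledge over to them. The model result is the bounded difference inequality (McDiarmid, 1998). If changing the $i$-th argument changes $f$ by at most $b_i$, then for independent $X_1,\dots,X_n$,

$$\mathbb P\big(f(X)-\mathbb Ef(X)\ge t\big)\le\exp\Big(-\frac{2t^2}{\sum_i b_i^2}\Big),$$

which is Hoeffding's bound for a sum.

Kontorovich (2014) and Maurer and Pontil (2021) extended this comparison to sub-Gaussian and sub-exponential differences. Recent variants are due to Birrell (2026) and Eshima et al. (2026). Li and Liu (2024) proposed the comparison as a general principle for heavy tails. When the $i$-th difference of $f$ is at most $F_i(X_i,X_i')$, where $X'$ is an independent copy of $X$, they bound the centered moments of $f(X)$ by those of the randomly signed sum $\sum_i\pm F_i(X_i,X_i')$. This sum can be far too large. For a Euclidean 1-Lipschitz function of $n$ standard Gaussian variables it has order $\sqrt n$, while the function has variance at most one.

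The best possible bound is the solution of an isoperimetric problem: how large can two sets be if they are far apart? Exact solutions are known in special spaces, and there the extremal sets are described by sums (Harper, 1966; Borell, 1975). Talagrand (1995) proved bounds for all product measures and many notions of distance, some involving more than two sets. Such universal bounds need not be accurate for a given measure. For powers of a fixed space, Alon et al. (1998), Gozlan and Léonard (2007) and Yu (2022) found the limiting exponential rate of the optimal probability, in increasing generality, and the rate is attained by sums.

However, an exponential rate says little about heavy tails, where it is typically zero. These limit theorems are also not uniform in the underlying space. The Euclidean estimates for heavy-tailed products of Barthe et al. (2005) and Feng (2026) take another route, through functional inequalities for the marginals. To our knowledge, the literature does not say whether sums determine the optimal probability itself for an arbitrary product measure in a fixed dimension.

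The goal of this paper is to show that they do, up to a constant factor and an arbitrarily small relative change in distance. Call a set $\{x:\sum_i g_i(x_i)\ge s\}$ a half-space. Theorem 6 applies to products of Polish probability spaces and to all additive costs with nonnegative lower semicontinuous terms. It replaces any $m$ Borel sets separated by cost $t$ with $m$ half-spaces separated by cost $(1-\varepsilon)t$, losing a factor $\kappa(m,\varepsilon)$ in each probability. This factor does not depend on the dimension, the distributions, the cost or the rarity of the sets. The theorem covers the $\ell_q$ product metrics, Talagrand's control by several points, and sumsets.

The paper makes three contributions: the theorem, an example showing that both of its losses are needed, and applications. Section 2 presents the first two. Section 3 treats concrete random variables, Section 4 treats robust classification, and Section 5 concludes. The remaining proofs are in the appendices.

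## 2. A General Framework

### 2.1 Notations

Fix $n\ge1$ and $m\ge2$. A subscript $i\le n$ refers to a coordinate and a superscript $j\le m$ to a set. Let $\mu_i^j$ be a Borel probability measure on a Polish space $\mathcal X_i^j$, and put $\mu^j=\mu_1^j\otimes\dots\otimes\mu_n^j$. The costs

$$c_i:\mathcal X_i^1\times\dots\times\mathcal X_i^m\to[0,\infty]$$

are lower semicontinuous. We write $\mu_A=\mu(\cdot\mid A)$, $P\phi=\int\phi\,dP$ and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

**Definition 1** *Sets $A^j\subset\prod_i\mathcal X_i^j$ are $t$-separated if $\sum_i c_i(x_i^1,\dots,x_i^m)\ge t$ whenever $x^j\in A^j$ for all $j$. Bounded Borel functions $g_i^j:\mathcal X_i^j\to\mathbb R$ form an admissible family if $\sup g_i^j-\inf g_i^j\le\sup c_i$ and*

$$\sum_j g_i^j(y^j)\le c_i(y^1,\dots,y^m)\quad\text{for all } i \text{ and all } y^1,\dots,y^m.$$

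*The half-spaces of the family with thresholds $s^1,\dots,s^m$ are $H^j=\{x:\sum_i g_i^j(x_i)\ge s^j\}$.*

These half-spaces are $(s^1+\dots+s^m)$-separated. The measure of each is a tail probability of a sum of independent variables.

### 2.2 Main Results

We begin with four lemmas. The first controls a truncated log-likelihood ratio by its mean.

**Lemma 2** *Let $P\ll\mu_0$ be probability measures on a finite set. Let $\ell=\log(dP/d\mu_0)$, with $\ell=-\infty$ off the support of $P$. For $\lambda\ge2$ put $D=P(\ell\wedge\lambda)$, and for any set $E$ put $z=(\ell\wedge\lambda)1_E$. Then $0\le D\le\lambda$, and for $|s|\le1/\lambda$,*

$$Pz^2\le2\lambda D,\qquad P(\ell>\lambda)\le 2D/\lambda,\qquad \log Pe^{s(z-Pz)}\le2s^2\lambda D.$$

**Proof** Let $\phi(u)=u\wedge\lambda-1+e^{-u}$. Since $Pe^{-\ell}\le1$, we have $P\phi(\ell)\le D$. The function

$$\chi(u)=\frac{e^{-u}-1+u}{u^2}=\int_0^1(1-v)e^{-vu}\,dv$$

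is decreasing, with $\chi(\lambda)\ge1/(2\lambda)$ and $\chi(-1)<1$. Also $\phi(u)\ge\lambda/2$ for $u>\lambda$. Hence $(u\wedge\lambda)^2\le2\lambda\phi(u)$ for all $u$, which gives every claim except the last.

For the last claim, write $e^{sz}-1-sz=s^2z^2\chi(-sz)$. If $sz\le1$, this is at most $s^2z^2$. If $sz>1$, then $z=\ell<0$ and $-sz\ge z$, so it is at most $s^2\phi(\ell)$. In both cases it is at most $2s^2\lambda\phi(\ell)$. Therefore $Pe^{sz}\le1+sPz+2s^2\lambda D$. ■

Let $\mu$ be a product measure on a finite product space, and let $\mu(A)>0$. At points $x\in A$ of positive mass, define

$$\ell_i^A=\log\frac{\mu(A\mid x_1,\dots,x_i)}{\mu(A\mid x_1,\dots,x_{i-1})},\qquad L^A(u)=\sum_i\ell_i^A\wedge u.$$

The increments $\ell_i^A$ add up to $\log(1/\mu(A))$. The second lemma finds a subset on which they have one deterministic scale.

**Lemma 3** *Let $R\ge2$ and $\lambda_0=2\log(2R^2)$. There are $A_*\subset A$ and $\lambda\ge\lambda_0$ with $\mu(A_*)\ge e^{-\lambda}\mu(A)$ such that, with $\mu_{A_*}$-probability at least $1-R^{-2}$,*

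$$L^{A_*}(\lambda)\le2R\lambda,\qquad\text{and}\qquad L^{A_*}(\lambda)\ge R\lambda/4\ \text{ if }\lambda>\lambda_0.\tag{1}$$

**Proof** Put $\lambda_k=4^k\lambda_0$. Let $k(x)$ be the least $k\ge0$ with $L^A(2\lambda_k)\le R\lambda_k$, which exists because $L^A\le\log(1/\mu(A))$. For some $k$, the set $A_*=\{x:k(x)=k\}$ has $\mu_A$-measure at least $2^{-k-1}$. Take $\lambda=\lambda_k$ and $r=\log(\mu(A)/\mu(A_*))$. Then $r\le(k+1)\log2$, so $r+2\log R\le\lambda/2$.

Let $M_i=\mu_A(A_*\mid x_1,\dots,x_i)$, so that $\ell_i^{A_*}-\ell_i^A=\log(M_i/M_{i-1})$. Stopping at the first $i$ with $M_i<R^{-2}M_0$ shows that such an $i$ exists with $\mu_{A_*}$-probability at most $R^{-2}$. When there is none, all $M_i$ lie in $[R^{-2}e^{-r},1]$, and so $|\ell_i^{A_*}-\ell_i^A|\le\lambda/2$ for every $i$. The identity $L^A(u)=\log(1/\mu(A))-\sum_i(\ell_i^A-u)_+$, used for both sets, then gives

$$r+L^A(\lambda/2)\le L^{A_*}(\lambda)\le r+L^A(2\lambda).$$

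The right side is at most $2R\lambda$. If $k\ge1$, the left side exceeds $R\lambda/4$ by the minimality of $k(x)$. ■

The other two lemmas are lower bounds for tails of sums.

**Lemma 4** *Let $S$ be a sum of independent centered variables bounded by $b$ in absolute value, and let $v=\mathbb ES^2$. If $v\ge b^2$, then $\mathbb P(S\ge\sqrt v/8)\ge1/64$. For any $v$ and $0<\eta\le b$, we have $\mathbb P(S\ge-\eta)\ge\eta^2/(64b^2)$.*

**Proof** If $v\ge b^2$, then $\mathbb ES^4\le4v^2$, and Hölder's inequality gives $\mathbb E|S|\ge\sqrt v/2$. Thus

$$\sqrt v/4\le\mathbb ES_+\le\sqrt v/8+\big(v\,\mathbb P(S\ge\sqrt v/8)\big)^{1/2},$$

which proves both claims in this case. If $v<b^2$, Cantelli's inequality gives $\mathbb P(S\ge-\eta)\ge\eta^2/(v+\eta^2)$. ■

**Lemma 5** *For $i\in I$, let $P_i\ll\mu_i$, $\ell_i$ and $D_i$ be as in Lemma 2, with a common $\lambda$. Assume that $D_i\le\delta\lambda$, where $\delta\le1/4$, and that $\sum_iD_i\le r\lambda$. Let $|g_i|\le1$ and $P_ig_i=0$, and put*

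$$z_i=\ell_i1_{\{\ell_i\le\lambda\}},\qquad\tilde g_i=g_i1_{\{\ell_i>\lambda\}}.$$

*For $0<\eta\le1$, the event*

$$\Big\{\ell_i(x_i)\le\lambda\text{ for all }i,\quad\sum_ig_i(x_i)\ge-\sum_iP_i\tilde g_i-8\delta r-\eta\Big\}$$

*has $\bigotimes_i\mu_i$-measure at least*

$$\frac{\eta^2}{512}\exp\Big(-\sum_iP_iz_i-4r-\big(2\delta r+46\sqrt r/\eta\big)\lambda\Big).$$

**Proof** Let $p_i=P_i(\ell_i>\lambda)$ and $\bar P_i=P_i(\cdot\mid\ell_i\le\lambda)$. By Lemma 2, $p_i\le2\delta$ and $\sum_ip_i\le2r$. Moreover,

$$|\bar P_ig_i+P_i\tilde g_i|\le2p_i^2,\qquad\bar P_i\ell_i-P_iz_i=p_i\bar P_i\ell_i\le p_iD_i,\qquad\bar P_i\ell_i^2\le4\lambda D_i.$$

Under $\bar P=\bigotimes_i\bar P_i$, the event has probability at least $\eta^2/256$, by Lemma 4 with $b=2$. By Chebyshev's inequality, the bound

$$\sum_i\ell_i\le\sum_iP_iz_i+\big(2\delta r+46\sqrt r/\eta\big)\lambda$$

fails with $\bar P$-probability at most $\eta^2/512$. On the support of $\bar P$, the ratio of $\bigotimes_i\mu_i$ to $\bar P$ is $e^{-\sum_i\ell_i}\prod_i(1-p_i)\ge e^{-\sum_i\ell_i-4r}$. Integrate this ratio over the part of the event where the last displayed bound holds. ■

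We can now prove the main result.

**Theorem 6** *For $m\ge2$ and $0<\varepsilon<1$ there is a constant $\kappa=\kappa(m,\varepsilon)\ge\exp(-C(m/\varepsilon)^C)$ with the following property. In the setting of Section 2.1, let $A^1,\dots,A^m$ be $t$-separated Borel sets, where $0<t<\infty$. Then there are an admissible family and thresholds with $s^1+\dots+s^m=(1-\varepsilon)t$ whose half-spaces satisfy*

$$\mu^j(H^j)\ge\kappa\,\mu^j(A^j),\qquad j=1,\dots,m.$$

**Proof** We couple the sets one coordinate at a time and keep the dual functions along one realization of the coupling. Turning these functions into half-spaces loses some probability. We recover the loss by leaving out a fraction $\varepsilon$ of the coordinates.

*Step 1: Reduction to finite spaces.* Thresholds can always be lowered, so it suffices to take $\varepsilon<1/4$ and reach a total of at least $(1-4\varepsilon)t$. If some $A^k$ is null, use zero functions and put the whole total on $s^k$. Otherwise, replace each $A^j$ by a compact subset with at least half its measure.

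Split the $i$-th projection of $A^j$ into finitely many Borel cells of small diameter, and let the rest of $\mathcal X_i^j$ be one more cell. Replace $c_i$ on each product of cells by its infimum there. Replace $A^j$ by the union of the products of cells that it meets. For small enough diameters, the new sets are $(1-\varepsilon)t$-separated for the new costs. If not, tuples of cost below $(1-\varepsilon)t$ would accumulate at a point of the compact set $A^1\times\dots\times A^m$, contradicting lower semicontinuity.

A family admissible for smaller costs is admissible for the original ones. After rescaling and replacing $c_i$ by $c_i\wedge1$, we may therefore assume that the spaces are finite, $0\le c_i\le1$ and $t=1$. It remains to reach a total threshold of $1-3\varepsilon$.

*Step 2: The coupling.* Let $R=\lceil C_0(m/\varepsilon)^4\rceil$, where the absolute constant $C_0$ is large enough for the numerical inequalities below. Lemma 3 gives sets $A_*^j$ and scales $\lambda^j$.

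We generate $U_i=(U_i^1,\dots,U_i^m)$ for $i=1,\dots,n$ in turn. Let $P_i^j$ be the law of the $i$-th coordinate under $\mu^j(\cdot\mid A_*^j)$, given that the earlier coordinates are $U_1^j,\dots,U_{i-1}^j$. Draw $U_i$ from a coupling of $P_i^1,\dots,P_i^m$ that minimizes the expectation of $c_i$, and call the minimum $T_i\in[0,1]$. Then $U^j$ has law $\mu^j(\cdot\mid A_*^j)$, so $\sum_ic_i(U_i)\ge1$.

Linear programming duality provides functions, defined on the whole of the spaces $\mathcal X_i^j$, such that

$$T_i+\sum_jg_i^j(y^j)\le c_i(y^1,\dots,y^m),\qquad P_i^jg_i^j=0,\tag{2}$$

with equality in the first relation on the support of the coupling. Before centering the dual functions, we can replace each in turn by the largest function that the others allow. Each then has oscillation at most $\max c_i$, so we may assume this of $g_i^j$. In particular $|g_i^j|\le1$.

Define $\ell_i^j,D_i^j,z_i^j,\tilde g_i^j$ from $P_i^j,\mu_i^j,\lambda^j,g_i^j$ as in Lemmas 2 and 5, and put $D^j=\sum_{i\le n}D_i^j$. The functions and measures with subscript $i$ are determined by $U_1,\dots,U_{i-1}$. The values $\ell_i^j(U_i^j)$ are the increments of $A_*^j$, so

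$$\sum_i\ell_i^j(U_i^j)\le\log\frac1{\mu^j(A^j)}+\lambda^j.\tag{3}$$

*Step 3: Coordinates, jumps and colors.* Call $i$ *active* if $\sum_{l<i}c_l(U_l)<1$ and $\sum_{l\le i}D_l^j\le5R\lambda^j$ for all $j$. An active $i$ is *heavy* if $D_i^j>R^{-53}\lambda^j$ for some $j$, and *light* otherwise. These properties are known before $U_i$ is drawn. At most $5mR^{54}$ coordinates are heavy.

A *jump* is a pair $(i,k)$ such that $i$ is light and $\ell_i^k(U_i^k)>\lambda^k$. Its *size* is $\ell_i^k(U_i^k)$. Its *type* is $\tau=(k,v)$, where $v$ is $g_i^k(U_i^k)$ rounded down to a multiple of $R^{-5}$. There are at most $3mR^5$ types. By Lemma 2, the expected number of jumps is at most $10mR$.

A jump at a prescribed coordinate may be very unlikely, so we prepare other coordinates on which to reproduce it. For a type $\tau=(k,v)$, let $u_\tau$ be the least $u$ such that the expected number of jumps of type $\tau$ and size at most $u$ is at least $R^{-8}$. Put $u_\tau=\infty$ if there is no such $u$. If $u_\tau<\infty$, averaging gives a realization of $U$ along which

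$$\sum_{i\text{ light}}w_i\ge R^{-8},\qquad w_i=P_i^k(E_i),\qquad E_i=\{\lambda^k<\ell_i^k\le u_\tau,\ v\le g_i^k<v+R^{-5}\}.$$

Fix one such realization and call it the *donor* of $\tau$. Donors are deterministic.

Now color the coordinates independently of each other and of $U$. A coordinate gets color $0$ with probability $1-\varepsilon$, gets each of the colors $1,\dots,R^4$ with probability $R^{-33}$, and is otherwise blank. Let $J$ be the set of active coordinates of color $0$, and let $J_L$ consist of the light ones among them. For $1\le a\le R^4$, let $I_{\tau,a}$ be the set of coordinates of color $a$ that are light along the donor of $\tau$.

*Step 4: A good event.* Let $\mathcal G$ be the event that (a)–(e) below all hold. In statements about a single $j$ we omit that superscript.

(a) For every $j$, (1) holds at $U^j$, and $D\le5R\lambda$.

Given the colors, form a martingale $M$ by summing centered variables $z-P_iz$ as in Lemma 2, with sets $E$ determined by the past. That lemma gives

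$$\mathbb E\exp(sM-2s^2\lambda D)\le1,\qquad|s|\le1/\lambda.\tag{4}$$

Take $M=L^{A_*}(\lambda)-D$ and $s=-1/(4\lambda)$. The exponent becomes $(D-2L^{A_*}(\lambda))/(8\lambda)$. Hence (a) fails with probability at most $m(R^{-2}+e^{-R/8})$.

(b) For every $j$, each of the following is at most $R^{3/4}\lambda$ in absolute value:

$$\sum_{i\le n}\big(\ell_i(U_i)\wedge\lambda-D_i\big),\qquad\sum_{i\notin J}\big(\ell_i(U_i)\wedge\lambda-D_i\big),$$

$$\sum_{i\in J_L}\big(z_i(U_i)-P_iz_i\big),\qquad\sum_{i\text{ not of color }0}D_i-\varepsilon D.$$

For the first three, use (4) with $s=\pm1/(\sqrt R\lambda)$. For the fourth, condition on $U$ and use Hoeffding's inequality, noting that $\sum_iD_i^2\le5R\lambda^2$ under (a). The probability that (a) holds and (b) fails is at most $Cm\exp(-R^{1/4})$.

(c) There are at most $R^4$ jumps, and every jump of type $\tau$ has size at least $u_\tau$.

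The expected number of jumps of type $\tau$ and size below $u_\tau$ is at most $R^{-8}$. By Markov's inequality, (c) fails with probability at most $13mR^{-3}$.

(d) For every $\tau$ with $u_\tau<\infty$ and every $1\le a\le R^4$, along the donor of $\tau$,

$$\sum_{i\in I_{\tau,a}}w_i\ge\tfrac12R^{-41},\qquad\sum_{i\in I_{\tau,a}}D_i^j\le R^{-20}\lambda^j\quad\text{for all }j.$$

Since $w_i\le2R^{-53}$, the first bound fails with probability at most $8R^{-12}$ by Chebyshev's inequality. The second fails with probability at most $5mR^{-12}$ by Markov's inequality. There are at most $3mR^9$ pairs $(\tau,a)$, so (d) fails with probability at most $39m^2R^{-3}$.

(e) For every heavy $i$ and every $j$,

$$\mu_i\{g_i\ge g_i(U_i)-R^{-55}\}\ge R^{-112}e^{-\ell_i(U_i)}.$$

Condition on the past and split $[-1,1]$ into at most $3R^{55}$ intervals of length at most $R^{-55}$. Let $F$ be the preimage of one of them under $g_i$. The points of $F$ that violate the bound satisfy $e^{\ell_i}\mu_i(F)<R^{-112}$, so their total $P_i$-mass is at most $R^{-112}$. Summing over intervals, heavy coordinates and $j$, we see that (e) fails with probability at most $15m^2R^{-3}$.

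Altogether, $\mathbb P(\mathcal G^c)\le2mR^{-2}$.

*Step 5: Choosing an outcome.* Define

$$W=\sum_{i\in J}c_i(U_i)+\sum_{i\in J_L}\Big[T_i-c_i(U_i)+\sum_j\big(\tilde g_i^j(U_i^j)-P_i^j\tilde g_i^j\big)\Big].$$

The total cost of the active coordinates is always at most $2$, and it is at least $1$ under (a). The second sum consists of $m+1$ centered martingales. The first has second moment at most $2$. Each of the others has second moment at most $10R$, by Lemma 2. Hence $\mathbb EW\ge(1-\varepsilon)\mathbb P(\mathcal G)$ and $(\mathbb EW^2)^{1/2}\le4m\sqrt R$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W1_{\mathcal G}]\ge(1-\varepsilon)(1-2mR^{-2})-4m\sqrt{2m/R}\ge1-2\varepsilon.$$

Fix an outcome in $\mathcal G$ with $W\ge1-2\varepsilon$.

*Step 6: Building the half-spaces.* A *piece* consists of admissible functions on a set of coordinates, together with $m$ thresholds. Its *value* is the sum of the thresholds, and its *masses* are the measures of its half-spaces. When pieces on disjoint sets of coordinates are combined, the values add, and by independence each mass is at least the product of the corresponding masses. Unused coordinates receive zero functions, which are admissible because $c_i\ge0$. Whenever we use (2), we add $T_i$ to $g_i^1$ and to the first threshold. We use three kinds of pieces.

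First, take a heavy $i\in J$. By (e) and equality in (2), it carries a piece of value $c_i(U_i)-mR^{-55}$ with masses at least $R^{-112}\exp(-\ell_i^j(U_i^j))$.

Second, apply Lemma 5 on $J_L$ with $\delta=R^{-53}$, $r=5R$ and $\eta=\varepsilon/(2m)$. This gives a piece of value

$$\sum_{i\in J_L}\Big(T_i-\sum_jP_i^j\tilde g_i^j\Big)-40mR^{-52}-\frac\varepsilon2,$$

with masses at least $\exp\big(-21R-\sum_{i\in J_L}P_i^jz_i^j-R^{3/4}\lambda^j\big)$.

Third, use (c) to assign distinct colors in $\{1,\dots,R^4\}$ to the jumps $(i,k)$ with $i\in J_L$. Consider one such jump, with type $\tau=(k,v)$ and assigned color $a$. By (c), $u_\tau$ is at most its size, so $\tau$ has a donor. On $I=I_{\tau,a}$ we use the functions and measures of that donor. By (d), Lemma 5 applies to every $I'\subset I$ and every $j$, with $\delta=r=R^{-20}$ and $\eta=R^{-5}$. Here $\sum_l|P_l\tilde g_l|\le2r$ and $\sum_lP_lz_l\le r\lambda$. Therefore the event

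$$F^j(I')=\Big\{\ell_l^j\le\lambda^j\text{ for all }l\in I',\quad\sum_{l\in I'}g_l^j\ge-2R^{-5}\Big\}$$

has $\mu^j$-measure at least $R^{-11}\exp(-\lambda^j/R^4)$.

For $j\ne k$ we use $F^j(I)$. For $j=k$ we use the union over $l\in I$ of the disjoint events $\{x_l\in E_l\}\cap F^k(I\setminus\{l\})$. On this union $\sum_{l\in I}g_l^k\ge v-2R^{-5}$. Also $\mu_l^k(E_l)\ge e^{-u_\tau}w_l$ and $T_l\ge0$. We thus obtain a piece of value at least $v-2mR^{-5}$. Its masses are at least $R^{-53}\exp(-\lambda^j/R^4)$, with an additional factor $e^{-u_\tau}$ when $j=k$. In terms of the fixed outcome, the value is at least $g_i^k(U_i^k)-3mR^{-5}$, and the additional factor is at least $\exp(-\ell_i^k(U_i^k))$.

The colors ensure that all these pieces use disjoint sets of coordinates. Their total value is at least

$$W-\frac{5m^2}R-40mR^{-52}-\frac\varepsilon2-\frac{3m}R\ge1-3\varepsilon.$$

*Step 7: Estimating the masses.* Fix $j$, omit the superscript, and let $H$ be the combined half-space. Multiply the masses, and use (b) to replace $\sum_{J_L}P_iz_i$ by $\sum_{J_L}z_i(U_i)$. This gives

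$$\log\frac1{\mu(H)}\le R^{56}+\sum_{i\in J}\ell_i(U_i)+(2R^{3/4}+1)\lambda.$$

By (b) and $D_i\ge0$,

$$\sum_{i\notin J}\ell_i(U_i)\ge\sum_{i\notin J}D_i-R^{3/4}\lambda\ge\varepsilon D-2R^{3/4}\lambda.$$

Together with (3), these bounds yield

$$\log\frac{\mu(A)}{\mu(H)}\le R^{56}+5R^{3/4}\lambda-\varepsilon D.$$

If $\lambda>\lambda_0$, then (1) and (b) give $D\ge(R/4-R^{3/4})\lambda$, so $\varepsilon D\ge5R^{3/4}\lambda$. If $\lambda=\lambda_0$, then $5R^{3/4}\lambda\le R^{56}$. In both cases $\mu(H)\ge\exp(-2R^{56})\mu(A)$. Step 1 costs one further factor $1/2$. ■

For functions, the theorem takes the following form.

**Corollary 7** *Let $X=(X_1,\dots,X_n)$ have independent coordinates in Polish spaces, and let $X'$ be an independent copy. Let $f$ be a Borel function with $(f(y)-f(x))_+^q\le\sum_ic_i(x_i,y_i)$ for all $x,y$, where $q>0$ and the $c_i\ge0$ are lower semicontinuous. If $M$ is a median of $f(X)$, then for $t>0$ and $0<\varepsilon<1$,*

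$$\mathbb P\big(f(X)\ge M+t\big)\le\frac2{\kappa(2,\varepsilon)^2}\,\sup\,\mathbb P\Big(\sum_i\big(g_i(X_i)+h_i(X_i')\big)\ge(1-\varepsilon)t^q\Big),$$

*where the supremum runs over admissible families $(g_i,h_i)$.*

**Proof** Apply Theorem 6 to the $t^q$-separated sets $\{f\le M\}$ and $\{f\ge M+t\}$. The event on the right contains $\{X\in H^1,\ X'\in H^2\}$. ■

For costs that count violated constraints, the separation can be kept exactly.

**Corollary 8** *Let $\Gamma_i\subset\mathcal X_i^1\times\dots\times\mathcal X_i^m$ be closed, and let $k\ge1$ be an integer. Suppose that every tuple from the Borel sets $A^1,\dots,A^m$ violates at least $k$ of the constraints $(x_i^1,\dots,x_i^m)\in\Gamma_i$. Then the same is true of some half-spaces with $\mu^j(H^j)\ge\kappa(m,1/(2k))\,\mu^j(A^j)$ for all $j$.*

**Proof** Take $c_i=1-1_{\Gamma_i}$. An integer that is at least $k-1/2$ is at least $k$. ■

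The constraint $x_i^m\in\{x_i^1,\dots,x_i^{m-1}\}$ is the control by several points of Talagrand (1995). The constraint $x_i^1+x_i^2=x_i^3$, with $k=1$, gives a statement about sumsets under any product measure on $\mathbb R^n$. If $A^1+A^2$ misses $A^3$, then the same holds for three half-spaces whose measures are smaller by at most an absolute factor.

The next result shows that both losses in Theorem 6 are needed, already for the $\ell_1$ product metrics considered by Li and Liu (2024).

**Proposition 9** *Let $0<\kappa\le1$, and let $L$ be an integer with $\kappa\sqrt L>4\log(8/\kappa)$. Put $t=9L+2$. There is a finite metric probability space whose square, with the product measure $\mu$ and the $\ell_1$ metric $d$, contains sets $A,B$ with $\mu(A)\ge1/2$ and $d(A,B)\ge t$ such that*

$$\mu\{y:d(y,H)>t-1\}<\kappa\,\mu(B)$$

*for every set $H=\{x:g_1(x_1)+g_2(x_2)\ge s\}$ with $\mu(H)\ge\kappa/2$. Here $g_1,g_2$ are arbitrary real functions.*

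Thus Theorem 6 is false for $\varepsilon=0$, and its best constant satisfies $\kappa(2,\varepsilon)=O(\sqrt\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.

**Remark 10** Theorem 6 is a two-sided estimate. For $\alpha\in(0,1]^m$, let $\mathrm{Sep}(\alpha)$ be the supremum of the separations of Borel sets with $\mu^j(A^j)\ge\alpha^j$. Let $\mathrm{Sep}_+(\alpha)$ be the supremum of $\sum_js^j$ over admissible families and thresholds with $\mu^j(H^j)\ge\alpha^j$. The latter involves only quantiles of sums, and

$$\mathrm{Sep}_+(\alpha)\le\mathrm{Sep}(\alpha)\le(1-\varepsilon)^{-1}\,\mathrm{Sep}_+(\kappa\alpha).$$

Losing a factor in $\alpha$ preserves the exponent of a polynomial tail, whereas losing a fixed power of $\alpha$ would change it. The theorem does not control the complement of a set whose measure is close to one. Our value of $\kappa$ is also too small for numerical use.

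**Remark 11** Several ingredients are classical. The coordinatewise coupling is that of Marton (1986), and (2) is Kantorovich duality. Yu (2022) uses both tools for general additive costs. Freezing conditional laws along one realization is the idea behind decoupled tangent sequences (Kwapień and Woyczyński, 1992), and it also appears in bounds on adaptivity gaps (Gupta et al., 2017). Lemma 4 is a standard fourth-moment argument, and Lemma 5 is a truncated form of Cramér's change of measure. The new steps are the choice of scale in Lemma 3, the use of donors, and the cancellation in Step 7. Together they make the loss independent of the rarity of the sets.

## 3. Applications to Concrete Random Variables

Let the $X_i$ be independent, with values in complete separable metric spaces $(\mathcal X_i,d_i)$. Give the product the Euclidean metric $d(x,y)=(\sum_id_i(x_i,y_i)^2)^{1/2}$. Throughout this section, $f$ is 1-Lipschitz for $d$, $M$ is a median of $f(X)$, and

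$$\sigma^2=\sup\{\operatorname{Var}F(X):F\text{ is 1-Lipschitz for }d\}$$

is assumed finite. We fix points $o_i\in\mathcal X_i$ and put $Y_i=d_i(X_i,o_i)$. These applications use Corollary 7 only with $\varepsilon=1/2$.

### 3.1 Bounded Random Variables

**Corollary 12** *If every $\mathcal X_i$ has diameter at most $b$, then for all $t>0$,*

$$\mathbb P(|f(X)-M|\ge t)\le C\exp\Big(-\frac{t^2}{C(\sigma^2+b^2)}\Big).$$

**Remark 13** For convex functions of real variables, the inequality of Talagrand (1995) holds without $\sigma^2$. Without convexity the term is necessary, as integrating the tail shows. Corollary 12 says that a variance bound for all Lipschitz functions improves itself to a Gaussian tail bound. Milman (2009) proved a related self-improvement, to exponential tails, for log-concave measures. Gozlan et al. (2015) proved one for product measures that concentrate uniformly over all dimensions. Here a single dimension is enough.

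### 3.2 Weak-Exponential Random Variables

**Corollary 14** *Suppose that $\mathbb E\exp((Y_i/b)^\alpha)\le2$ for all $i$, where $0<\alpha\le2$. Put $u=b(2\log(2n))^{1/\alpha}$. Then for all $t>0$,*

$$\mathbb P(|f(X)-M|\ge t)\le C\exp\Big(-\frac{t^2}{C(\sigma^2+u^2)}\Big)+11\exp\Big(-\frac12\Big(\frac t{8b}\Big)^\alpha\Big).$$

### 3.3 Polynomial-Moment Random Variables

**Corollary 15** *Let $p\ge2$, and suppose that $B=\|\max_iY_i\|_p$ is finite. Then*

$$\|f(X)-\mathbb Ef(X)\|_p\le C\sqrt p\,(\sigma+B),$$

*and for all $t>0$,*

$$\mathbb P(|f(X)-M|\ge t)\le C\exp\Big(-\frac{t^2}{C\sigma^2}\Big)+\Big(\frac{C\sqrt p\,B}t\Big)^p.$$

**Remark 16** These are inequalities of Rosenthal and Nagaev type. For a general Euclidean Lipschitz function, bounds such as those of Li and Liu (2024) use a sum of $n$ worst-case conditional variances, which has order $n$ for identically distributed coordinates. By the Efron–Stein inequality, $\sigma^2$ is at most that sum, and it can be much smaller. It has order $\sqrt n$ for independent random signs. For the density proportional to $(1+|x|)^{-1-a}$ with $a>2$, it is $O(n^{2/a})$, by integrating the tail bound of Barthe et al. (2005, Example 8).

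## 4. Applications to Statistical Learning Theory

Concentration of measure limits the robustness of classifiers to small perturbations (Mahloujifar et al., 2019), and Prescott et al. (2021) estimated this limit by searching over linear half-spaces. Theorem 6 identifies a class of models that approaches the limit when the features are independent within each class.

Let two classes have product distributions $\mu^1,\mu^2$ on $\mathbb R^n$, and let $1\le q<\infty$. The robust accuracy of a classifier $\varphi:\mathbb R^n\to\{1,2\}$ on class $j$ at radius $r>0$ is

$$\operatorname{acc}_j(\varphi,r)=\mu^j\{x:\varphi(z)=j\text{ whenever }\|z-x\|_q<r\}.$$

A classifier is *additive* if it compares a score $\sum_iu_i(z_i)$ with a threshold.

**Corollary 17** *In this setting, for every classifier $\varphi$, every $r>0$ and every $0<\varepsilon<1$, there is an additive classifier $\varphi_+$ with*

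$$\operatorname{acc}_j\big(\varphi_+,(1-\varepsilon)r\big)\ge\kappa(2,\varepsilon)\operatorname{acc}_j(\varphi,r),\qquad j=1,2.$$

**Remark 18** No tail assumption is made on the features. The result is informative at radii where robust accuracy is small. There, an impossibility bound proved for additive classifiers extends to all classifiers, with a constant factor in accuracy and a slightly larger radius.

## 5. Conclusion

For nonnegative lower semicontinuous additive costs on products of Polish spaces, sums solve the separation problem for any fixed number of sets, up to a factor $1-\varepsilon$ in cost and a constant factor in probability. This holds for arbitrary tails, and neither loss can be dropped. The true order of $\kappa(2,\varepsilon)$ remains open. We also do not know whether a similar theorem holds for distances to convex hulls, or for small sets whose neighborhoods are small.

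## Appendix A. Proofs of Sections 2 and 3

### A.1 Proof of Proposition 9

The points of the space are the integers $k\in\{1,\dots,L\}$ and the subsets $S$ of $\{1,\dots,L\}$. The distance between $S$ and $k$ is $3L+3k-1_{\{k\in S\}}$. All other pairs of distinct points are at distance $3L$. Every nonzero distance lies in $[3L,6L]$, so this is a metric.

Let $\nu$ be the law of a random subset containing each integer independently with probability $\theta=1/(2\sqrt L)$. Give the integer $k$ mass $\rho^k$, for a small $\rho>0$, and distribute the remaining mass over the subsets according to $\nu$. Define

$$B=\{(k,k'):k+k'=L+1\},\qquad A=\{(S_1,S_2):(S_1\times S_2)\cap B=\emptyset\}.$$

Then $\mu(B)=L\rho^{L+1}$ and $d(A,B)\ge9L+2=t$. As $\rho\to0$, $\mu(A)$ tends to $(1-\theta^2)^L\ge3/4$.

Let $H$ be as in the statement. If $\rho$ is small in terms of $\kappa$, then $(\nu\otimes\nu)(H)\ge\kappa/4$. Let $F_1$ consist of the subsets $S_1$ whose section of $H$ has $\nu$-measure at least $\kappa/8$. Then $\nu(F_1)\ge\kappa/8$. The sections of $H$ are nested, so $H$ contains $F_1\times F_2$ for a family of subsets $F_2$ with $\nu(F_2)\ge\kappa/8$.

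Let $K_i$ be the set of integers that lie in no member of $F_i$. Since $(1-\theta)^{|K_i|}\ge\kappa/8$, we have $|K_i|\le2\sqrt L\log(8/\kappa)$.

Suppose that $d(y,H)>t-1$. A point with a subset as one coordinate is within distance $9L$ of $F_1\times F_2$, and so is a point $(k,k')$ with $k+k'\le L$. Hence $y=(k,k')$ with $k+k'\ge L+1$. If equality holds, then $k\in K_1$ or $k'\in K_2$, because otherwise $d(y,F_1\times F_2)=t-1$. The measure of all such $y$ is therefore at most

$$4\sqrt L\log(8/\kappa)\,\rho^{L+1}+L^2\rho^{L+2},$$

which is less than $\kappa L\rho^{L+1}$ for small $\rho$. ■

### A.2 Proof of Corollary 12

Put $\tau=\sigma^2+b^2$. If two sets of probability at least $1/64$ are at distance $r$, then the distance to one of them has variance at least $r^2/64^2$. Hence $r^2\le4096\tau$.

Let $(g_i,h_i)$ be admissible for $c_i=d_i^2$. These functions have oscillation at most $\tau$. For a set $I$ of coordinates, put

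$$\Delta_I=-\sum_{i\in I}\mathbb E\big[g_i(X_i)+h_i(X_i)\big],\qquad V_I=\sum_{i\in I}\big(\operatorname{Var}g_i(X_i)+\operatorname{Var}h_i(X_i)\big).$$

Each coordinate contributes a nonnegative amount to $\Delta_I$, since $g_i(x)+h_i(x)\le0$. It contributes at most $\tau^2$ to $V_I$.

Suppose that $V_I\ge2\tau^2$. Apply the first part of Lemma 4 to whichever of the two centered sums has the larger variance, and the second part, with $\eta=\tau$, to the other. This gives two half-spaces of probability at least $1/64$ whose squared distance is at least $\sqrt{V_I}/12-\tau-\Delta_I$. Consequently, $V_I\ge K\tau^2$ implies $\Delta_I\ge\tau$, where $K=(12\cdot4098)^2$.

Split the coordinates into blocks with $K\tau^2\le V_I\le(K+1)\tau^2$ and a remainder with $V_I<K\tau^2$. The totals $V$ and $\Delta$ then satisfy $V\le(K+1)\tau(\Delta+\tau)$. For $t^2\ge2\tau$ and $x=\Delta+t^2/2$, Bernstein's inequality gives

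$$\mathbb P\Big(\sum_i\big(g_i(X_i)+h_i(X_i')\big)\ge\frac{t^2}2\Big)\le\exp\Big(-\frac{x^2}{2V+\tau x}\Big)\le\exp\Big(-\frac{t^2}{2(2K+3)\tau}\Big).$$

Apply Corollary 7 to $f$ and $-f$. The range $t^2<2\tau$ is covered by enlarging $C$. ■

### A.3 Proofs of Corollaries 14 and 15

We use a standard truncation. Let $u$ satisfy $\mathbb P(\max_iY_i\le u)\ge1/2$, and put $Z^2=\sum_iY_i^21_{\{Y_i>u\}}$. Form $\bar X$ from $X$ by replacing each coordinate with $Y_i>u$ by an independent draw from its law conditioned on $Y_i\le u$. Then $|f(X)-f(\bar X)|\le2Z$.

The coordinates of $\bar X$ are independent and lie in closed sets of diameter at most $2u$. The law of $\bar X$ has density at most $2$ with respect to that of $X$. Since real Lipschitz functions extend with the same constant, every 1-Lipschitz function of $\bar X$ has variance at most $2\sigma^2$. Apply Corollary 12 to $\bar X$, and use the symmetrization bound $\mathbb P(|f(X)-M|\ge t)\le4\,\mathbb P(|f(X)-a|\ge t/2)$ with $a$ a median of $f(\bar X)$. We obtain

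$$\mathbb P(|f(X)-M|\ge t)\le C\exp\Big(-\frac{t^2}{C(\sigma^2+u^2)}\Big)+4\,\mathbb P(Z\ge t/8).\tag{5}$$

For Corollary 14, the stated $u$ satisfies $\mathbb P(\max_iY_i>u)\le1/(2n)$ and

$$\mathbb E\exp\big(\tfrac12(Y_i/b)^\alpha1_{\{Y_i>u\}}\big)\le1+1/n.$$

Since $\alpha\le2$, we have $Z^\alpha\le\sum_iY_i^\alpha1_{\{Y_i>u\}}$, so $\mathbb E\exp(\frac12(Z/b)^\alpha)\le e$. Markov's inequality and (5) give the claim.

For Corollary 15, take $u=2B$, and let $N_i$ count the indices $l\ne i$ with $Y_l>u$. We have $\mathbb P(N_i=0)\ge1/2$. Also $\sum_l\mathbb P(Y_l>u)\le\log2$, so $\mathbb Ee^{N_i}\le4$. By Hölder's inequality and independence,

$$\mathbb EZ^p\le\sum_i\mathbb E(1+N_i)^{p/2}\,\mathbb E\big[Y_i^p1_{\{Y_i>u\}}\big]\le2(Cp)^{p/2}\sum_i\mathbb E\big[Y_i^p1_{\{Y_i>u,\,N_i=0\}}\big]\le2(Cp)^{p/2}B^p.$$

Integrating (5) and using $\|f(X)-\mathbb Ef(X)\|_p\le2\|f(X)-M\|_p$ proves the moment bound. For the tail bound, apply Markov's inequality to $Z^p$. After a change of constant, the first term of (5) is at most $C\exp(-t^2/(C\sigma^2))+(C\sqrt p\,u/t)^p$, which gives the claim. ■

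## Appendix B. Proof of Corollary 17

Let $A^j$ be the closed set in the definition of $\operatorname{acc}_j(\varphi,r)$. Considering midpoints shows that $\|x-y\|_q\ge2r$ for $x\in A^1$ and $y\in A^2$. Apply Theorem 6 with $c_i(x,y)=|x-y|^q$. It gives an admissible family $(g_i,h_i)$ and thresholds with $s^1+s^2=2^q\rho^q$, where $\rho=(1-\varepsilon)^{1/q}r\ge(1-\varepsilon)r$. Define

$$u_i(z)=\sup_x\big(g_i(x)-2^{q-1}|x-z|^q\big).$$

Since $|x-y|^q\le2^{q-1}(|x-z|^q+|z-y|^q)$, we have for all $x,y,z$,

$$g_i(x)-2^{q-1}|x-z|^q\le u_i(z)\le2^{q-1}|z-y|^q-h_i(y).$$

Put $\theta=s^1-2^{q-1}\rho^q=2^{q-1}\rho^q-s^2$. The score $\sum_iu_i(z_i)$ exceeds $\theta$ at every point at distance less than $\rho$ from $H^1$. It is below $\theta$ at every point at distance less than $\rho$ from $H^2$. Thresholding at $\theta$ therefore has robust accuracy at least $\mu^j(H^j)\ge\kappa(2,\varepsilon)\mu^j(A^j)$ on class $j$ at radius $\rho$. ■

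## References

Noga Alon, Ravi Boppana, and Joel Spencer. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8:411–436, 1998.

Franck Barthe, Patrick Cattiaux, and Cyril Roberto. Concentration for independent random variables with heavy tails. *arXiv preprint math/0505492*, 2005.

Jeremiah Birrell. A generalized McDiarmid inequality: Non-uniform unbounded differences and sample reuse. *arXiv preprint arXiv:2610.17159*, 2026.

Christer Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

Hanuka Eshima, Amedeo Roberto Esposito, and Andrea Paudice. A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. *arXiv preprint arXiv:2610.21103*, 2026.

Shi Feng. Variance bounds in product measures without exponential tails. *arXiv preprint arXiv:2601.15450*, 2026.

Nathael Gozlan and Christian Léonard. A large deviation approach to some transportation cost inequalities. *Probability Theory and Related Fields*, 139:235–283, 2007.

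Nathael Gozlan, Cyril Roberto, and Paul-Marie Samson. From dimension free concentration to the Poincaré inequality. *Calculus of Variations and Partial Differential Equations*, 52:899–925, 2015.

Anupam Gupta, Viswanath Nagarajan, and Sahil Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *Symposium on Discrete Algorithms*, 2017.

Lawrence H. Harper. Optimal numberings and isoperimetric problems on graphs. *Journal of Combinatorial Theory*, 1:385–393, 1966.

Aryeh Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In *International Conference on Machine Learning*, pages 28–36, 2014.

Stanisław Kwapień and Wojbor A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.

Shaojie Li and Yong Liu. Concentration and moment inequalities for general functions of independent random variables with heavy tails. *Journal of Machine Learning Research*, 25:1–33, 2024.

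Saeed Mahloujifar, Dimitrios I. Diochnos, and Mohammad Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In *AAAI Conference on Artificial Intelligence*, 2019.

Katalin Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32:445–446, 1986.

Andreas Maurer and Massimiliano Pontil. Concentration inequalities under sub-Gaussian and sub-exponential conditions. *Advances in Neural Information Processing Systems*, 34:7588–7597, 2021.

Colin McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

Emanuel Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Inventiones Mathematicae*, 177:1–43, 2009.

Jack Prescott, Xiao Zhang, and David Evans. Improved estimation of concentration under $\ell_p$-norm distance metrics using half spaces. In *International Conference on Learning Representations*, 2021.

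Michel Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

Lei Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. *arXiv preprint arXiv:2205.07596*, 2022.
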